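\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\mst}{\mathrm{MST}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\mm}{\mathrm{mm}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\Xex}{X_{\mathrm{ex}}}
\newcommand{\Xim}{X_{\mathrm{im}}}
\newcommand{\lm}{\texttt{LargeMatching}}
\newcommand{\pg}{\texttt{PriceGame}}

\title{Multiplicative Approximation of Earth Mover's Distance\\ in General Metrics, in Subquadratic Time}
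\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a multiplicative approximation scheme for Earth Mover's Distance (EMD) that works in every metric space and reads a vanishing fraction of the distance matrix. Given two sets of $n$ points and a constant $\eps>0$, it estimates the cost of their cheapest perfect matching up to a factor $1\pm\eps$ and an additive term $\mst/s$, in time $O(n^2/s)$. Here $s=2^{(\log n)^{\delta(\eps)}}$, and $\mst$ is the cost of a minimum spanning tree of the points. Some additive term is necessary for any $o(n^2)$-time algorithm. The previous subquadratic algorithm for general metrics has error $\eps n$ times the diameter.
\begin{itemize}
\item When the points are i.i.d.\ samples, our additive term is negligible compared to the sampling error. So the plug-in estimator of EMD can be computed to relative error $\eps$ in subquadratic time, with no assumption on the geometry.
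\item If we also allow an additive error of $\gamma n$ times the diameter, the running time is truly subquadratic, and for fixed $\eps$ the saving in the exponent is polynomial in $\gamma$.
\end{itemize}
\end{abstract}

\section{Introduction}

The \emph{Earth Mover's Distance} between two distributions $\mu,\nu$ on a metric space is the least value of $\E[d(x,y)]$ over all couplings $(x,y)$ of $\mu$ and $\nu$. For the uniform distributions on two multisets $A,B$ of size $n$, it is
\[
\emd(A,B)=\frac1n\,\min_{M}\sum_{(x,y)\in M}d(x,y),
\]
where $M$ ranges over perfect matchings between $A$ and $B$. We assume only that $d$ is a metric and that we can query it.

Reading the input takes $\Theta(n^2)$ queries. Beretta and Rubinstein \cite{BR24} showed that truly subquadratic time suffices to estimate $\emd$ up to $\pm\gamma\cdot\diam$, for any constant $\gamma>0$. This says little when $\emd$ is much smaller than the diameter, and one would prefer a relative error. They settle for an additive error because of a lower bound of B\u adoiu, Czumaj, Indyk and Sohler \cite{BCIS05}: every multiplicative approximation needs $\Omega(n^2)$ queries. To see why, hide $n$ pairs of coincident points in a space where all other distances are $1$, and ask whether one of the pairs has been pulled apart.

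In this example the optimal matching is cheaper than a spanning tree by a factor of $n$. Our main result is that a multiplicative approximation is possible in subquadratic time unless the matching is far cheaper than a spanning tree. We write $\mst$ for the cost of a minimum spanning tree of $A\cup B$.

\begin{theorem}[Main Theorem]\label{thm:main}
For each constant $\eps>0$ there are a constant $\delta>0$ and a randomized algorithm with the following guarantee. Let $s=2^{(\log n)^{\delta}}$. Given query access to any metric on $A\cup B$, the algorithm runs in time $O(n^2/s)$ and, with high probability, outputs $\widehat\emd$ such that
\[
\bigl|\widehat\emd-\emd(A,B)\bigr|\;\le\;\eps\cdot\emd(A,B)+\frac1s\cdot\frac{\mst}{n}.
\]
\end{theorem}

The quantity $\mst/n$ is the typical spacing of the points. It is at most twice the diameter and can be polynomially smaller. The factor $s$ exceeds every power of $\log n$. In particular, the estimate is a pure $(1\pm2\eps)$-approximation whenever the average matching edge is longer than $1/(\eps s)$ times the average tree edge.

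\paragraph{Beyond worst-case point sets.}
In most applications $A$ and $B$ are samples. Then the additive term is negligible, whatever the distributions and the space.

\begin{corollary}\label{cor:samples}
Let $\mu,\nu$ be distributions with finite first moments on a separable metric space. Let $\mu_n,\nu_n$ be the empirical distributions of $n$ independent samples from each, and let $\xi_n=\E[\emd(\mu,\mu_n)]$. For each constant $\eps>0$, in time $n^2/2^{(\log n)^{\Omega_\eps(1)}}$ we can compute $\widehat\emd$ such that, with probability $1-o(1)$,
\[
\bigl|\widehat\emd-\emd(\mu_n,\nu_n)\bigr|\le\eps\cdot\emd(\mu_n,\nu_n)+o(1)\cdot\xi_n .
\]
Moreover $\xi_n\le2\,\E[\emd(\mu_n,\nu_n)]$. The $o(1)$ terms do not depend on $\mu$, $\nu$ or the space.
\end{corollary}

\paragraph{Truly subquadratic time.}
A different setting of the parameters gives the following tradeoff.

\begin{theorem}\label{thm:poly}
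For each constant $\eps>0$ there is a constant $C$ such that, for every constant $\gamma\in(0,1/2]$, we can estimate $\emd(A,B)$ up to $\pm(\eps\cdot\emd(A,B)+\gamma\cdot\diam)$ in time $O(n^{2-\gamma^C})$, with high probability.
\end{theorem}

In \cite{BR24} the saving in the exponent decays at least exponentially in $1/\gamma$. Theorem~\ref{thm:poly} makes it polynomial, at the price of a fixed relative error.

\paragraph{What we do not prove.}
The running time in Theorem~\ref{thm:main} is $n^{2-o(1)}$, and $\delta$ is doubly exponentially small in $1/\eps$. We do not know whether time $n^{2-\Omega_\eps(1)}$ is possible with the same error, or whether the additive term can be made polynomially smaller. Unlike \cite{BR24}, we use the triangle inequality throughout.

\subsection{Related Work}

\paragraph{Exact solution.}
EMD is a min-cost flow problem on a dense graph, so it can be computed in $\tilde O(n^2)$ time for polynomially bounded integer distances \cite{BLL21}. By \cite{BCIS05}, this is optimal up to logarithmic factors.

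\paragraph{Multiplicative approximation.}
Approximation algorithms for general metrics, such as \cite{AS14,She17}, read all distances. Subquadratic approximation schemes are known in high-dimensional Euclidean space \cite{AZ23,BCJW25}. They rely on locality-sensitive hashing or on fast closest-pair algorithms, and neither is available with a distance oracle.

\paragraph{Additive approximation.}
Sinkhorn's algorithm and its combinatorial relatives achieve error $\gamma\cdot\diam$ in near-quadratic time \cite{Cut13,AWR17,LMR19}. The subquadratic algorithm of \cite{BR24} builds on the matching size estimator of Bhattacharya, Kiss and Saranurak \cite{BKS23}. Azarmehr, Behnezhad, Roghani and Rubinstein \cite{ABRR25} proved that for every $\delta>0$ some constant accuracy requires $\Omega(n^{2-\delta})$ queries, even in $(1,2)$-metrics. In those metrics $\emd$, $\diam$ and $\mst/n$ are all $\Theta(1)$. So none of our results can hold with an exponent below $2$ that is independent of $\eps$.

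\paragraph{Sublinear algorithms.}
Cohen and Roghani \cite{CR26} recently obtained optimal local algorithms for bipartite matching in bounded-degree graphs. The exponent of their query complexity grows with the inverse accuracy, and must do so. Our local subproblem needs a very small additive error, so we cannot use such algorithms directly. Azarmehr and Behnezhad \cite{AB26} beat factor $2$ for the cost of metric TSP in truly subquadratic time. Like us, they combine an explicit solution on a set of terminals with local estimates.

\paragraph{Comparison with MST.}
Czumaj and Sohler \cite{CS09} estimate $\mst$ within $1\pm\eps$ in $\tilde O_\eps(n)$ time. Beretta and Rubinstein contrast this with the lower bound for EMD, and attribute the difference to the sensitivity of EMD to a single distance. Theorem~\ref{thm:main} shows that adding a vanishing multiple of $\mst$ to the matching cost is enough to make relative error achievable in subquadratic time. We know of no earlier $o(n^2)$-query algorithm for general metrics with error $\eps\,(\emd+\mst/n)$.

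\section{Technical Overview}

Relative error is harder than additive error because the scales of the problem interact. Suppose that $B$ is a slightly shifted copy of $A$ along a line. After discarding one outlier on each side, the matching is free. Yet the true cost is the length of the line. So we cannot discard outliers, round short distances to zero, or look only at short augmenting paths.

\paragraph{Our algorithm, in a nutshell.}
We query all distances from a random $1/S$ fraction of the points. Let $R(x)$ be the distance from $x$ to a much sparser random set. If the nearest point of the first sample is much closer to $x$ than $R(x)$, we can list all near neighbors of $x$ without scanning its row. We call such points \emph{easy} and put them in an explicit flow network. Each remaining \emph{hard} point has at most $S$ points within distance $\Omega(R(x))$, which makes local computation affordable.

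We split the hard points into groups in which $R(x)$ is roughly constant. Groups exchange flow with the rest of the space only through a small set of \emph{terminals}. The terminals must be few enough that their prices can be learned from a sample of hard points. They must also be dense enough that detours through them are cheap. A random choice among constantly many sampling rates achieves both.

\subsection{A Template Algorithm}

Fix the prices of the terminals. Inside a group of scale $R$, any point can now settle its demand with the outside at a price that varies by $O(R)$. We want to solve this problem up to a small fraction of the group's \emph{share of the optimum}, which may be far below $R$ per point.

We cut the group into small clusters, which can be solved exactly. The edges between clusters are the difficulty. We show that they can be moved to \emph{portals}, sampled from any known solution at rate $1/\rho$ per unit of length, at a cost of $O(\rho)$ per edge. The number of portals is thus proportional to the cost of the known solution, and not to the number of points. We then run gradient ascent on portal prices. In each step the clusters respond exactly, and we add any large matching of profitable edges between portals.

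\subsection{Implementing the Template in Sublinear Time}

As in \cite{BKS23,BR24}, every object is an oracle that calls earlier oracles. A matching of short edges lives in a low-degree graph and multiplies the query time by $\poly(S)$. A matching of long edges lives in a dense graph and raises the query time to a constant \emph{power}, so we can afford only constantly many. For this reason we use two tiers of portals. The first comes from a crude solution and needs $\poly(\log S)$ steps, but involves only short edges. It produces a constant-factor solution. The second tier is sampled from that solution and needs only $O(1)$ steps.

\paragraph{Sources of the techniques.}
Random landmarks are used as in Thorup and Zwick \cite{TZ05}, and the random partitions are those of \cite{CKR04,FRT04}. The term ``portal'' is Arora's \cite{Aro98}. Boosting crude transshipment solutions by first-order methods goes back to \cite{She17}, and our regret bounds are standard \cite{Zin03,Haz16}. The idea of sparsifying a hidden induced subgraph from a sample of its vertices is from \cite{BKS23}. We implement it by fractional peeling, as in \cite{OR10,KMNT20}.

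\paragraph{Paper organization.}
Section~\ref{sec:prelim} collects tools. Section~\ref{sec:template} solves a single group, assuming a matching subroutine. Section~\ref{sec:impl} implements this solution with oracles. Section~\ref{sec:main} reduces a general metric to groups and proves the results above.

\section{Preliminaries}\label{sec:prelim}

Let $X=A\cup B$, viewed as $2n$ distinct points, and let $b(x)=1$ on $A$ and $b(x)=-1$ on $B$. A \emph{flow} $j$ assigns nonnegative values to ordered pairs. Its net outflow at $x$ is $\partial j(x)$, and $\len(j)=\sum j(x,y)d(x,y)$. We estimate
\[
\opt=n\cdot\emd(A,B)=\min\{\len(j):\partial j=b\}.
\]
We write $\mm(G)$ for the size of a maximum matching of $G$. Queries and arithmetic take unit time, and $n$ is large compared to all constants.

\paragraph{Integer distances.}
Fix a point $x_0$ and let $D=\max_x d(x_0,x)$. If $D=0$ we are done. Otherwise replace $d(x,y)$ by $\lfloor n^5d(x,y)/D\rfloor+1$ for $x\ne y$. This is a metric with integer values in $[1,3n^5]$. In the new units $\mst,\diam\ge n^5$, and $\opt$ and $\mst$ have changed by at most $2n$. From now on we use this metric. Errors of $O(n^3)$ are negligible in all our statements.

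\paragraph{Oracles.}
An oracle has \emph{complexity} $q$ if it answers each query in worst-case time $nq$. Each point, pair or edge has its own random bits, which are drawn on first use and stored. Hence the answers do not depend on the order of the queries.

\begin{lemma}[\cite{CKR04,FRT04}]\label{lem:ckr}
Suppose that every point of a set $Y$ is within distance $\rho$ of a set of centers. Pick $\tau\in[\rho,2\rho]$ uniformly, order the centers randomly, and assign each point of $Y$ to the first center within distance $\tau$. If at most $k$ centers are within $2\rho$ of $x$ or $y$, then $x$ and $y$ get different centers with probability at most $(1+\ln k)\,d(x,y)/\rho$.
\end{lemma}
\begin{proof}
Sort the centers by distance to $\{x,y\}$. Consider the event that the $i$-th is the first to capture either point, and captures only one. Then $\tau$ lies in an interval of length at most $d(x,y)$, and this center comes first among the $i$ nearest. This has probability at most $d(x,y)/(i\rho)$. Sum over $i\le k$.
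\end{proof}

\begin{fact}[\cite{YYI12}]\label{fact:yyi}
Order the vertices of a graph $(V,E)$ randomly. Decide whether $v$ is in the greedy maximal independent set by recursing on its earlier neighbors in order, stopping at the first one that is in the set. The expected number of calls, averaged over $v\in V$, is at most $1+|E|/|V|$.
\end{fact}

\begin{fact}[\cite{BLL21,BNW22}]\label{fact:mcf}
Consider maximizing a linear function of $y\in\mathbb R^V$ minus $h$ terms $\omega\max\{0,y_u-y_v-\tau\}$ with $\omega\ge0$, subject to $m$ constraints $y_u-y_v\le\tau$. Assume that all data are polynomially bounded integers and that an optimum exists. Then one can be found with high probability in time $\tilde O(m+(|V|+h)^{1.5})$.
\end{fact}

This program is the dual of a min-cost flow problem. An optimal $y$ is obtained from an optimal flow by one shortest-path computation in the residual graph.

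\section{A Template Algorithm}\label{sec:template}

In this section and the next, $\sigma,\vartheta\le1/2$ are positive constants. The parameters $S$ and $\eta$ satisfy
\[
\log^{10}n\le S\le n^{1/100},\qquad 1/\log^2S\le\eta\le\sigma ,
\]
and $S,1/\sigma,1/\vartheta,1/\eta$ are integers.

\begin{definition}[Groups and routings]
A set $H\subseteq X$ is a \emph{group of scale $R$} if each $x\in H$ has at most $S$ points of $H$ within distance $\vartheta R$. An edge is \emph{short} if its length is at most $\vartheta R$, and \emph{long} otherwise. We add a \emph{ground} vertex $\star$. A \emph{routing of $Nb$} is a flow on $H\cup\{\star\}$ with net outflow $Nb(x)$ at every $x\in H$. We view integral routings as multisets of unit edges and discard loops. A routing of $b$ is \emph{simple} if it is integral and each point meets exactly one unit edge.
\end{definition}

\begin{definition}[Admissible costs]
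Let $c_0(x,y)=d(x,y)$ and $c_0(x,\star)=c_0(\star,x)=R$ for $x,y\in H$, and $c_0(\star,\star)=0$. A nonnegative cost $c$ on ordered pairs of $H\cup\{\star\}$ is \emph{admissible} if, for all $x,z\in H\cup\{\star\}$ and $y\in H$,
\[
c(x,z)+c(z,x)\le2c_0(x,z),\qquad c(x,z)\le c(x,y)+c(y,z).
\]
\end{definition}

Note that $c_0$ is admissible. The goal of this section and the next is the following theorem.

\begin{theorem}\label{thm:local}
There is a constant $C_1=C_1(\sigma,\vartheta)$ for which the following holds. Given a group $H$ of scale $R$ and constant-time access to an admissible cost $c$, Algorithm~\ref{alg:template} defines a random routing $j$ of $b$ with these properties.
\begin{enumerate}
\item[(i)] For every simple routing $j^*$, with an absolute constant in the $O(\cdot)$,
\[
\E[c(j)]\le c(j^*)+O\Bigl(\sigma\,c_0(j^*)+\eta\min\Bigl\{R|H|,\ \frac{\log S}{\vartheta}\,c_0(j^*)\Bigr\}+\frac{R|H|}{S^4}\Bigr).
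\]
\item[(ii)] The total flow on the edges at any point of $H$ is always at most $S$.
\item[(iii)] After preprocessing in expected time $n|H|/S^{11}$, an oracle of complexity $S^{(1/\eta)^{C_1}}$ lists the edges of $j$ at a given point, with their values.
\end{enumerate}
\end{theorem}

\subsection{Portals}

A \emph{portal} is a \emph{sender} or a \emph{receiver} located at a point of $H$. A point may host several portals. A matching between senders and receivers is viewed as a flow, with one unit from each matched sender to its partner.

Let $j_0$ be an integral routing and $\rho\le R$. To \emph{sample portals from $j_0$ at spacing $\rho$}, mark each unit edge $e$ of $j_0$ independently with probability $\min\{1,c_0(e)/\rho\}$. For each marked edge, put a sender at its tail and a receiver at its head, but nothing at $\star$. Ground edges are always marked. The expected number of portals is at most $2c_0(j_0)/\rho$.

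\begin{lemma}\label{lem:portal}
Let $j_0$ and $j$ be integral routings of $Nb$, and let $F$ be a sub-multiset of the non-ground edges of $j$. Sample portals from $j_0$ at spacing $\rho$. Then there are an integral routing $j'+M$ of $Nb$ and a random variable $Y$ with $\E[Y]\le4\rho|F|$, such that:
\begin{itemize}
\item $M$ is a matching between senders and receivers;
\item the non-ground edges of $j'$ form a sub-multiset of $j_0+(j-F)$;
\item $c(j'+M)\le c(j)+Y$ for every admissible $c$.
\end{itemize}
\end{lemma}
\begin{proof}
Take the edges of $j$ \emph{forward} and those of $j_0$ reversed, or \emph{backward}. This multigraph is Eulerian. Before marking, decompose it into simple cycles. Now delete the marked edges and cut the cycles at $\star$. Each resulting \emph{piece} is either a cycle avoiding $\star$, or a path with no $\star$ in its interior. A path starts at a sender or at $\star$, and ends at a receiver or at $\star$. Each portal is an endpoint of at most one path.

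We modify $j$ on every piece that contains an edge of $F$. Remove its forward edges. Add its backward edges in their original direction. If the piece is a path, also add a direct edge from its start to its end. Net outflows are unchanged. Let $M$ consist of the direct edges between two portals. All other direct edges are ground edges, so the first two claims hold.

By the triangle inequality for $c$, a direct edge costs at most as much as traversing its piece. So the cost increases by at most $c(x,y)+c(y,x)\le2c_0(x,y)$ for each backward edge $(x,y)$ of a modified piece. Let $Y$ be the sum of these upper bounds.

Walk from an edge of $F$ along its cycle in one direction. Let $\lambda_1,\lambda_2,\dots$ be the $c_0$-costs of the backward edges we meet, and $p_i=\min\{1,\lambda_i/\rho\}$. The expected cost of those we pass before the first marked one is
\[
\sum_i\lambda_i\prod_{k\le i}(1-p_k)\le\rho\sum_ip_i\prod_{k<i}(1-p_k)\le\rho .
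\]
Summing over both directions and over $F$ gives $\E[Y]\le4\rho|F|$.
\end{proof}

\subsection{The Price Game}

Suppose that $H$ is partitioned into \emph{clusters} of at most $S$ points. Suppose also that a randomized subroutine $\lm(G)$ returns a matching $\cM$ of $G$ with
\begin{equation}\label{eq:lm}
\E|\cM|\ge\mm(G)/600-|H|/S^4 .
\end{equation}

\begin{alg}[$\pg(c,N,P_1,P_2,\sigma_1,\sigma_2)$]\label{alg:game}
Here $P_1,P_2$ are disjoint sets of portals and $1/\sigma_1,1/\sigma_2$ are integers. For $k=1,2$ set
\[
W_k=2400/\sigma_k,\qquad T_k=(W_k/\sigma_k)^2,\qquad\alpha_k=\sigma_kR/W_k^2 .
\]
If $P_2=\emptyset$, set $T_2=1$ instead. Each portal $p$ has a price $\pi_p\in[-2R,2R]$, initially $0$. The \emph{gain} of a sender $p$ and a receiver $q$ is $\pi_p+\pi_q-c(p,q)$. The graph $G_k$ joins the sender--receiver pairs of $P_k$ whose current gain exceeds $\sigma_kR$. In $G_1$ we keep only short edges.

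Run $T_2$ \emph{epochs}. In each epoch, set $\cM_2\leftarrow\lm(G_2)$ and repeat the following \emph{step} $T_1$ times.
\begin{enumerate}
\item Set $\cM_1\leftarrow\lm(G_1)$.
\item Choose $a_p\in\{0,1\}$ for each portal, and an integral flow $g$ on intra-cluster and ground edges, so as to minimize $c(g)+\sum_p\pi_pa_p$ subject to
\[
\partial g(x)=Nb(x)-\sum_{\text{senders }p\text{ at }x}a_p+\sum_{\text{receivers }p\text{ at }x}a_p\qquad(x\in H).
\]
\item The \emph{flow of this step} is $g+W_1\cM_1+W_2\cM_2$. The \emph{mismatch} of $p\in P_k$ is $m_p=a_p-W_k\deg_{\cM_k}(p)$.
\item For $p\in P_1$, add $\alpha_1m_p$ to $\pi_p$ and clip to $[-2R,2R]$.
\end{enumerate}
At the end of the epoch, for $p\in P_2$, add $\alpha_2$ times the epoch's average of $m_p$ to $\pi_p$ and clip.

\textbf{Output} the average flow of all steps. To make it a routing of $Nb$, add $|\bar m_p|$ units on the appropriate ground edge at each portal $p$, where $\bar m_p$ is the average mismatch.
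\end{alg}

Line 2 is a separate min-cost flow problem in each cluster, in which portals are unit arcs to or from $\star$. We break ties by a fixed rule. By the triangle inequality we can shortcut $g$ so that no point has both incoming and outgoing flow, and we always do so.

Call a routing of $Nb$ a \emph{comparator} if it has the form $g^\sharp+M_1+M_2$, where $g^\sharp$ is integral and uses only intra-cluster and ground edges, $M_k$ is a sender--receiver matching of $P_k$, and all edges of $M_1$ are short.

\begin{lemma}\label{lem:game}
For every comparator $j^\sharp$, the output $j$ of $\pg$ satisfies
\[
\E[c(j)]\le c(j^\sharp)+4R\,(\sigma_1|P_1|+\sigma_2|P_2|)+4800\,R|H|/S^4 .
\]
\end{lemma}
\begin{proof}
Fix a step. The cost of its flow plus $\sum_p\pi_pm_p$ equals
\begin{equation}\label{eq:lag}
\Bigl(c(g)+\sum_p\pi_pa_p\Bigr)-\sum_{k=1,2}W_k\cdot\mathrm{gain}(\cM_k).
\end{equation}
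The comparator gives a feasible solution in line 2, with $a_p=1$ exactly on the portals matched by $M_1$ or $M_2$. So the bracket is at most $c(j^\sharp)+\sum_k\mathrm{gain}(M_k)$.

Every gain is at most $4R$, so $\mathrm{gain}(M_k)\le\sigma_kR|P_k|+4R\,\mm(G_k)$. On the other hand $W_k\cdot\mathrm{gain}(\cM_k)\ge2400R|\cM_k|$. By \eqref{eq:lm}, the expectation of \eqref{eq:lag} is at most
\[
c(j^\sharp)+\sum_k\sigma_kR|P_k|+4800R|H|/S^4 .
\]
Here we use that $G_2$ does not change during an epoch.

The price of $p\in P_k$ performs $T\ge T_k$ updates of projected gradient ascent on $[-2R,2R]$, with gradients bounded by $W_k$. For any fixed $\pi\in[-2R,2R]$, an update with gradient $m$ decreases $(\pi_p-\pi)^2$ by at least $2\alpha_k(\pi-\pi_p)m-\alpha_k^2W_k^2$. We sum this with $\pi=2R\,\mathrm{sign}(\bar m_p)$ and get
\[
2R|\bar m_p|\le\mathrm{avg}(\pi_pm_p)+\frac{2R^2}{\alpha_kT}+\frac{\alpha_kW_k^2}{2}\le\mathrm{avg}(\pi_pm_p)+3\sigma_kR,
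\]
where the average is over all steps. Ground edges cost at most $2R$ per unit. Hence $c(j)$ is at most the average of \eqref{eq:lag} plus $3R\sum_k\sigma_k|P_k|$.
\end{proof}

\subsection{Two Tiers of Portals}

\begin{alg}[Template Algorithm]\label{alg:template}\hfill
\begin{enumerate}
\item Partition $H$ into clusters by Lemma~\ref{lem:ckr}, with all of $H$ as centers and $\rho=\vartheta R/2$. Each cluster lies in a ball of radius $\vartheta R$ around a point of $H$, so it has at most $S$ points.
\item Let $j_0$ be a simple routing of least $c_0$-cost among those with no edge between clusters. Sample portals $P$ from $j_0$ at spacing $\eta R$.
\item Let $j_1$ be the output of $\pg$ with cost $c_0$, demand $b$, $P_1=P$, $P_2=\emptyset$ and $\sigma_1=\eta^2$. Let $N$ and $W$ be the values of $T_1$ and $W_1$ in this run. Note that $Nj_1$ is integral.
\item Sample portals $P_2$ from $Nj_1$ at spacing $\sigma\vartheta R$. Let $P_1$ consist of $N(W+1)$ copies of each portal of $P$.
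\item Output $\frac1N\,\pg\bigl(c,\,N,\,P_1,\,P_2,\,\eta^2/(W+1),\,\sigma^2\vartheta^2\bigr)$.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i) and (ii), assuming \eqref{eq:lm}]
Let $\Lambda=c_0(j^*)$, and let $\kappa$ be the number of edges of $j^*$ between different clusters. Trivially $\kappa\le|H|$, and Lemma~\ref{lem:ckr} gives $\E[\kappa]=O(\log S)\,\Lambda/(\vartheta R)$. Put
\[
\Xi=\eta\,(\Lambda+R\,\E[\kappa])+R|H|/S^4 .
\]
Since $\eta\le\sigma$, it suffices to prove that the error is $O(\sigma\Lambda+\Xi)$.

\emph{First tier.} Replacing the $\kappa$ edges by ground edges shows that $c_0(j_0)\le\Lambda+2R\kappa$. Hence $\eta^2R\,\E|P|=O(\Xi)$. Apply Lemma~\ref{lem:portal} to $j_0$ and $j^*$, with $F$ the set of these $\kappa$ edges. We get a routing $j^{**}=g^{**}+M$, where $g^{**}$ has no edge between clusters and $M$ is a matching of $P$. It satisfies
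\[
\E[c(j^{**})]\le c(j^*)+4\Xi,\qquad\E[c_0(j^{**})]\le\Lambda+4\Xi .
\]
Let $M_{\rm long}$ be the set of long edges of $M$, so that $|M_{\rm long}|\le c_0(j^{**})/(\vartheta R)$. Replacing each of them by two ground edges turns $j^{**}$ into a comparator for line 3. By Lemma~\ref{lem:game},
\[
\E[c_0(j_1)]=O\bigl((\Lambda+\Xi)/\vartheta\bigr).
\]

\emph{Second tier.} Apply Lemma~\ref{lem:portal} to $Nj_1$ and $Nj^{**}$, with $F=NM_{\rm long}$. We get a routing $j^\sharp=j'+M_2$ of $Nb$, where $M_2$ is a matching of $P_2$, and
\[
\E[c(j^\sharp)]/N\le c(j^*)+4\Xi+4\sigma(\Lambda+4\Xi).
\]
Each edge of $j'$ between clusters comes from $Nj_1$ or from $N(M-M_{\rm long})$. So it is short and goes from a sender of $P$ to a receiver of $P$. Each portal of $P$ is used by at most $NW+N$ such edges, so they form a matching of $P_1$. Therefore $j^\sharp$ is a comparator for line 5.

After dividing by $N$, the two portal terms of Lemma~\ref{lem:game} have expectations
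\[
4\eta^2R\,\E|P|=O(\Xi)\qquad\text{and}\qquad 4\sigma^2\vartheta^2R\cdot\frac{2\,\E[c_0(j_1)]}{\sigma\vartheta R}=O\bigl(\sigma(\Lambda+\Xi)\bigr).
\]
This proves (i).

For (ii), consider a run of $\pg$. The flow of $g$ at a point is at most $N$ plus the number of portals there. Each portal adds $O(W_1+W_2)$ more. In the first run a point hosts at most one portal. So in the second it hosts $O(NW)$ portals. All these numbers are $\poly(1/\eta)=\poly(\log S)$, so the total is below $S$.
\end{proof}

\section{Implementing the Template in Sublinear Time}\label{sec:impl}

\subsection{Matchings in Hidden Induced Subgraphs}

In this subsection $G=(V,E)$ is a graph with $|V|\le S|H|$ whose adjacency can be tested in constant time. A hidden set $V'\subseteq V$ of \emph{active} vertices has a membership oracle of complexity $q\ge S$. A \emph{matching oracle} returns the partner of a given vertex, if it has one.

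\begin{lemma}\label{lem:sparse}
Suppose that every vertex of $V$, active or not, has at most $\Delta$ active neighbors. Without preprocessing, we obtain an oracle of complexity $q\cdot(\Delta S)^{O(1)}$ for a matching $\cM$ of $G[V']$ with
\[
\E|\cM|\ge\mm(G[V'])/2-|V|/S^6 .
\]
Even if the hypothesis fails, $\cM$ is a matching and the complexity bound holds.
\end{lemma}
\begin{proof}
Let $\beta=S^{-6}$. The $G$-degrees of the active vertices sum to at most $\Delta|V|$. Discard those of degree above $2\Delta/\beta$; there are at most $\beta|V|/2$. Let $G''$ be induced by the remaining active vertices. We can list the neighbors of a vertex in $G''$ with $O(\Delta/\beta)$ row scans and membership queries.

The graph $G''$ has at most $\Delta|V|$ edges, and its line graph has degree at most $2\Delta$. Run the procedure of Fact~\ref{fact:yyi} on the line graph. Summed over all starting edges, the expected number of calls is at most $\Delta(1+\Delta)|V|$. Let $\cM$ consist of the edges that are accepted within $2\Delta(1+\Delta)/\beta$ calls. By Markov's inequality, $\cM$ misses at most $\beta|V|/2$ edges of a maximal matching of $G''$ in expectation.
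\end{proof}

\begin{lemma}\label{lem:dense}
For arbitrary $G$, after preprocessing in expected time $\tilde O(n|H|/S^{12})$, we obtain an oracle of complexity $q^{O(1)}$ for a matching $\cM$ of $G[V']$ with
\[
\E|\cM|\ge\mm(G[V'])/600-|H|/S^4 .
\]
\end{lemma}
\begin{proof}
Let $m=|V|$ and $\Delta=qS^{13}$. If $m\le\Delta$, use Lemma~\ref{lem:sparse}. Otherwise let $I=\lceil\log(m/\Delta)\rceil$. We assign a level $\lambda_v$ to every vertex, initially $\infty$. At time $t\le I$, the weight of an edge $uv$ is $2^{\min\{t,\lambda_u,\lambda_v\}}/m$, which is at most $2/\Delta$. The \emph{load} of $v$ is the total weight of its edges to active vertices.

For $t=0,\dots,I-1$, sample each vertex with probability $\Theta(\log n)/\Delta$. Test the sampled vertices for membership and scan their rows. This gives an unbiased estimate of every load. \emph{Freeze} each vertex with $\lambda_v=\infty$ and estimate at least $1$, by setting $\lambda_v=t$. The expected total time is $\tilde O(mnq/\Delta+m)$, as required.

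By Chernoff bounds, with high probability every vertex has load at least $1/2$ when it is frozen, and load at most $2$ when it is not. Loads start at most $1$, at most double in each round, and stop changing after freezing. So at time $I$ all loads are at most $4$. Edges between unfrozen vertices then have weight at least $1/\Delta$.

Form $G'$ by keeping each edge of final weight $w$ independently with probability $\min\{1,\Delta w\}\ge\Delta w/2$. With high probability, every vertex has at most $8\Delta$ active neighbors in $G'$, and every frozen vertex has at least $\Delta/8$.

Let $f$ be the number of frozen active vertices. Then $G'[V']$ has at least $f\Delta/16$ edges and degree at most $8\Delta$, so $\mm(G'[V'])\ge f/256$. All edges between unfrozen vertices are kept. Hence
\[
\mm(G[V'])\le f+\mm(G'[V'])\le257\,\mm(G'[V']).
\]
Apply Lemma~\ref{lem:sparse} to $G'$ with degree bound $8\Delta$. Its adjacency test takes $O(\log n)$ time, which is absorbed. The failure events have probability at most $n^{-2}$, and their contribution is absorbed in $|H|/S^4$.
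\end{proof}

\subsection{Implementing the Template Algorithm}

\begin{proof}[Proof of \eqref{eq:lm} and Theorem~\ref{thm:local}(iii)]
We find the center of a point by scanning its row. We find its cluster by doing the same for the at most $S$ points near that center. So the clusters, $j_0$ and $P$ have oracles of complexity $S^{O(1)}$.

Consider a run of $\pg$. The \emph{state} of a point consists of its portals, their prices, and the flows and mismatches there in all earlier steps. It has size $\poly(1/\eta)$. Suppose that the current state has an oracle of complexity $q\ge S$.

Prices in $P_k$ are multiples of $\alpha_k/T_1$, so they take $\poly(1/\eta)$ values. Create a vertex for each point, each possible portal at that point, and each possible price. There are at most $S|H|$ vertices. Join two of them if portals with those prices would be adjacent in $G_k$; this takes constant time to test. Call a vertex active if its portal exists and currently has that price. Then $G_k$ is the subgraph induced by the active vertices.

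For $k=1$ only short edges are present, so all degrees are at most $S^2$. Lemma~\ref{lem:sparse} gives \eqref{eq:lm} with complexity $qS^{O(1)}$. For $k=2$, Lemma~\ref{lem:dense} gives \eqref{eq:lm} with complexity $q^{O(1)}$.

To compute the next state of a point, we query the states in its cluster, solve line 2 there in $\poly(S)$ time, and query both matching oracles. So one epoch turns complexity $q$ into $q^{O(1)}S^{O(T_1)}$. In both runs $T_1=\poly(1/\eta)$, while $T_2$ depends only on $\sigma$ and $\vartheta$. The final complexity is therefore $S^{(1/\eta)^{C_1}}$. Preprocessing consists of $O(1)$ calls to Lemma~\ref{lem:dense}.
\end{proof}

\section{Proof of the Main Theorems}\label{sec:main}

\paragraph{Parameters.}
Assume $\eps\le1/10$ and set
\[
\Gamma=e^{1/\eps},\qquad\theta_0=\eps/\Gamma,\qquad K=\lceil\theta_0^{-2}\rceil,\qquad\vartheta=1/\lceil\Gamma/\theta_0\rceil,\qquad\sigma=1/\lceil\Gamma^2/\eps\rceil .
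\]
We choose $S_1\ge\log^{10}n$ and $\eta_1,\dots,\eta_K$ at the end. Given these, let
\begin{equation}\label{eq:params}
U_i=S_i^{20+(1/\eta_i)^{C_1}},\qquad S_{i+1}=U_i^4\qquad(1\le i\le K),
\end{equation}
where we take $C_1$ to be an integer. The choice will ensure $S_{K+1}\le n^{1/100}$, and that each pair $(S_i,\eta_i)$ meets the conditions of Section~\ref{sec:template}.

\subsection{Reduction from General Metrics to Groups}

\paragraph{Landmarks.}
Order $X$ randomly and let $L_i$ be the first $\lceil20n\ln n/S_i\rceil$ points. Thus $L_1\supseteq\dots\supseteq L_{K+1}$. Query and sort all distances from $L_1$, in time $\tilde O(n^2/S_1)$. Let $r_i(x)=d(x,L_i)$ and $R(x)=r_{K+1}(x)$. With high probability,
\begin{equation}\label{eq:balls}
|\{y:d(x,y)<r_i(x)\}|\le S_i\qquad\text{for all $x$ and $i$},
\end{equation}
since $L_i$ hits the $S_i$ points nearest to $x$. We condition on \eqref{eq:balls}. Let $q_i(x)=r_i(x)/R(x)\in[0,1]$, with $0/0=0$.

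\paragraph{Easy and hard points.}
Pick $i\in\{1,\dots,K\}$ uniformly. Independently pick $\theta\in[\theta_0,\eps]$ with density $\eps/\theta$. Write $S,U,\eta$ for $S_i,U_i,\eta_i$. A point is \emph{hard} if $q_i(x)>\theta$, and \emph{easy} otherwise. The \emph{terminals} are $Z=L_{i+1}$. They are all easy.

\paragraph{Groups.}
Pick $\omega\in[0,1]$ uniformly. If $R(x)>0$, let $\hat R(x)$ be the least number $\Gamma^{k+\omega}\ge R(x)$ with $k\in\mathbb Z$; otherwise let $\hat R(x)=0$. A \emph{class} is the set of points with a given value $\hat R>0$. Let $\lambda=(1+\ln2n)/\eps$. Partition each class by Lemma~\ref{lem:ckr}, with centers $L_{K+1}$ and $\rho=\lambda\hat R$. Call the center of $x$ its \emph{anchor} $a(x)$. It is a terminal, and
\[
d(x,a(x))\le\rho_x:=\lceil2\lambda\hat R(x)\rceil .
\]
The hard points with a given class and anchor form a group of scale $\hat R$. Indeed, for hard $x$ we have $r_i(x)>\theta_0R(x)\ge\vartheta\hat R(x)$, and \eqref{eq:balls} applies.

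Call a pair $(x,y)$ \emph{kept} if both points lie in one group, or if both are easy and $d(x,y)\le\max\{R(x),R(y)\}/2$. Any other pair is \emph{detoured} through the terminal closest to it. This lengthens it by at most $\chi(x,y)=2\min\{r_{i+1}(x),r_{i+1}(y)\}$.

\begin{lemma}\label{lem:detour}
Fix distinct $x,y$, let $\ell=d(x,y)$, and let $\mathbf 1$ indicate that the pair is detoured. Then
\[
\E[\mathbf 1\cdot\chi(x,y)]\le20\eps\ell,\qquad\E\bigl[\mathbf 1\cdot(\hat R(x)+\hat R(y))\bigr]\le6\Gamma^2\ell .
\]
\end{lemma}
\begin{proof}
Let $R^+\ge R^-$ be the values of $R$ at the two points. Note that $\chi\le2R^-$, and that $R$ and $r_i$ are $1$-Lipschitz.

\emph{Both points hard.} This requires $R^->0$. The classes differ with probability at most $\eps\ln(R^+/R^-)\le\eps\ell/R^-$. If they agree, the anchors differ with probability at most $\eps\ell/R^-$, by Lemma~\ref{lem:ckr}. So this case contributes at most $4\eps\ell$ to the first expectation.

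\emph{Some point easy.} Call $i$ a \emph{jump} for $v$ if $q_{i+1}(v)>\max\{2q_i(v),\theta_0\}$. The sequence $q_i(v)$ is nondecreasing and at most $1$. So $v$ has at most $1+\log(1/\theta_0)\le1/\theta_0$ jumps. Thus $i$ is a jump for $x$ or $y$ with probability at most $2\theta_0$, independently of $\theta$. If it is not, the easy point $v$ has $r_{i+1}(v)\le2\theta R(v)$, and so $\chi\le4\theta R^+$.

If $\ell>R^+/2$, this case contributes at most $4\eps R^++4\theta_0R^+\le16\eps\ell$.

If $\ell\le R^+/2$, a detour requires exactly one easy point. So $\theta$ must lie between $q_i(x)$ and $q_i(y)$, in an interval of length at most $2\ell/R^+$. Given $i$, the integral of $4\theta R^+$ over this interval, against the density $\eps/\theta$, is at most $8\eps\ell$. The probability of the interval is at most $2\eps\ell/(\theta_0R^+)=2\Gamma\ell/R^+$. So jumps add at most $2\theta_0\cdot2R^+\cdot2\Gamma\ell/R^+=8\eps\ell$. This proves the first bound.

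For the second, $\hat R(x)+\hat R(y)\le2\Gamma R^+$. This suffices if $\ell>R^+/2$. Otherwise $R^-\ge R^+/2$, and a detour has probability at most $(2\Gamma+4\eps)\ell/R^+\le3\Gamma\ell/R^+$.
\end{proof}

\paragraph{The explicit network.}
Call a class \emph{small} if it has fewer than $n/U$ hard points. Let $\Xim$ be the set of hard points in the other classes, and let $\Xex=X\setminus\Xim$. From now on, ``group'' means a group in $\Xim$. The \emph{network} on $\Xex$ has the following edges:
\begin{itemize}
\item all pairs that contain a terminal;
\item all pairs of hard points in the same small class;
\item all kept pairs of easy points.
\end{itemize}
To find the last kind, take an easy $x$ with $R(x)>0$. Its nearest point $z\in L_i$ has $d(x,z)\le R(x)/10$. The ball of radius $0.6R(x)$ around $z$ contains all points within $R(x)/2$ of $x$. Its points are all within $0.7R(x)$ of $x$, so by \eqref{eq:balls} there are at most $S_{K+1}$. We read them from the sorted row of $z$. Hence the network has $O(n^2/U)$ edges and is built in $\tilde O(n^2/S_1)$ time.

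\paragraph{The Lagrangian.}
Consider potentials $y$ on $\Xex$ that are $1$-Lipschitz along network edges and vanish at a fixed terminal. For $x\in\Xim$ define
\[
l_x(y)=\max_{t\in Z}\bigl(y_t-d(x,t)\bigr),\qquad u_x(y)=\min_{t\in Z}\bigl(y_t+d(x,t)\bigr).
\]
Both are $1$-Lipschitz in $x$, and $0\le u_x-l_x\le2\hat R(x)$. For a flow $j$ on pairs within groups, let $z=b-\partial j$ and define
\[
\cL(j,y)=\len(j)+\sum_{x\in\Xex}b(x)y_x+\sum_{x\in\Xim}\ \max_{f\in[l_x(y),u_x(y)]}z_xf,\qquad\val(j)=\max_y\cL(j,y).
\]
By LP duality, $\val(j)-\len(j)$ is the least cost of routing $b-\partial j$ on the network together with all edges between $\Xim$ and $Z$. Therefore $\val(j)\ge\opt$ for every $j$.

Fix an optimal matching and let $j^*$ consist of its pairs within groups. Each of its other pairs is a network edge or is detoured. So Lemma~\ref{lem:detour} gives
\begin{equation}\label{eq:bench}
\E[\val(j^*)]\le(1+20\eps)\,\opt .
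\end{equation}
In each group $H$, complete $j^*$ by ground edges to a simple routing $j_H^*$. Points that need a ground edge belong to detoured pairs. So Lemma~\ref{lem:detour} also gives
\begin{equation}\label{eq:share}
\E\sum_Hc_0(j^*_H)\le7\Gamma^2\,\opt .
\end{equation}

\paragraph{Responding to a potential.}
Given $y$, define on each group
\[
c(x,x')=d(x,x')-l_x+l_{x'},\qquad c(x,\star)=u_x-l_x,\qquad c(\star,x)=c(\star,\star)=0 .
\]
This cost is admissible, because $l$ and $u$ are $1$-Lipschitz and $0\le u-l\le2\hat R$. For a routing of $b$ on $H$, with net ground flow $z_x$ out of $x$, we have
\[
c(\text{routing})+\sum_{x\in H}b(x)l_x\;\ge\;\len(\text{non-ground part})+\sum_{x\in H}\max_{f\in[l_x,u_x]}z_xf .
\]
Equality holds for simple routings. The \emph{response} to $y$ is the flow $j$ obtained by applying Theorem~\ref{thm:local} to every group, with fresh randomness, and dropping the ground edges. It depends on $y$ only through $y|_Z$. It satisfies
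\begin{equation}\label{eq:resp}
\E[\cL(j,y)]\le\cL(j^*,y)+\mathrm{Err}\le\val(j^*)+\mathrm{Err},
\end{equation}
where $\mathrm{Err}$ is the sum over groups of the error term in Theorem~\ref{thm:local}(i).

Finally, let $\Sigma=\sum_{x\in\Xim}\rho_x$. We claim that
\begin{equation}\label{eq:sigma}
\Sigma\le S^2\cdot\mst .
\end{equation}
Take a tour of $X$ of length at most $2\,\mst$. By \eqref{eq:balls}, one of the $S$ points after $x$ on the tour is at distance at least $r_i(x)$ from $x$. Hence $\sum_xr_i(x)\le2S\cdot\mst$. For hard points $\rho_x=O_\eps(\log n)\,r_i(x)$, and \eqref{eq:sigma} follows.

\subsection{Learning the Potentials from a Sample}

On each group, $z$ and $b$ have the same sum. So we can write $\cL(j,y)=\psi(y)+\sum_{x\in\Xim}\phi_x(j,y)$, where
\begin{align*}
\psi(y)&=\sum_{x\in\Xex}b(x)y_x+\sum_{x\in\Xim}b(x)y_{a(x)},\\
\phi_x(j,y)&=\sum_{x'}j(x,x')d(x,x')+\max_{f\in[l_x(y),u_x(y)]}z_x\,(f-y_{a(x)}).
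\end{align*}
The function $\psi$ is known explicitly, and $\phi_x$ depends on $y$ only through $y|_Z$. If $j$ is a response or an average of responses, Theorem~\ref{thm:local}(ii) gives $|z_x|\le S$ and $|\phi_x|\le3S\rho_x$.

Sample a set $X'$ by keeping each point of $\Xim$ with probability $1/U$. Define
\[
\hat\cL(j,y)=\psi(y)+U\sum_{x\in X'}\phi_x(j,y),\qquad\hat\Sigma=U\sum_{x\in X'}\rho_x .
\]
Let $\mathcal K$ be the polytope of pairs $w=(y,f)$, where $y$ is a potential and $|f_x-y_t|\le d(x,t)$ for all $x\in X'$ and $t\in Z$. The last condition says that $f_x\in[l_x(y),u_x(y)]$. For $w\in\mathcal K$ let $v_x=f_x-y_{a(x)}\in[-\rho_x,\rho_x]$, and put
\[
\langle z,v\rangle=U\sum_{x\in X'}z_xv_x,\qquad\cR(v)=S^6U\sum_{x\in X'}v_x^2/\rho_x\le S^6\hat\Sigma .
\]

\begin{alg}[Main loop]\label{alg:main}
Let $T_0=S^{10}$ and $\zeta=\hat\Sigma/S^4+n^3$. Define
\[
\Phi_t(w)=t\,\psi(y)+\langle z_1+\dots+z_t,v\rangle-\cR(v).
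\]
For $t=1,\dots,T_0$:
\begin{enumerate}
\item Find an integral $w_t=(y_t,f_t)\in\mathcal K$ that maximizes $\Phi_{t-1}+\psi$ up to $\zeta$.
\item Build the oracle for a response $j_t$ to $y_t$. Query it on $X'$, which gives $z_t=b-\partial j_t$ there.
\end{enumerate}
\textbf{Output} $\widehat\opt=\max_y\hat\cL(\bar j,y)$, where $\bar j$ is the average of the $j_t$.
\end{alg}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} can be implemented in expected time $\tilde O(n^2/S)$.
\end{lemma}
\begin{proof}
With high probability $|X'|\le4n/U$, and we abort otherwise. For line 1, replace each $v_x^2$ by its linear interpolation on a grid of spacing $\rho_x/S^5$. This changes the objective by at most $\hat\Sigma/S^4$. The values $z_t$ are rationals with a common denominator $\poly(1/\eta)$. So after scaling we have a program as in Fact~\ref{fact:mcf}, with $O(n^2/U)$ constraints and $O(S^5|X'|)=O(n)$ hinge terms.

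Round its solution down to integers. This preserves all constraints, since distances are integers. It changes the objective by less than $n^3$. The output is computed by one more such program.

In line 2, computing $l$ and $u$ takes $O(n|Z|)$ time and preprocessing takes $O(n^2/S^{11})$. By \eqref{eq:params}, the queries take $|X'|\cdot nU/S^{20}=O(n^2/S^{20})$. So each of the $S^{10}$ rounds takes $\tilde O(n^2/S^{11})$ time.
\end{proof}

\begin{lemma}\label{lem:regret}
We have $\widehat\opt\le\frac1{T_0}\sum_t\hat\cL(j_t,y_t)+O(\zeta)$.
\end{lemma}
\begin{proof}
Let $\Psi=\Phi_{t-1}+\psi$ and $w\in\mathcal K$. At the midpoint of $w$ and $w_t$, the value of $\Psi$ is $\frac12(\Psi(w)+\Psi(w_t))+\frac14\cR(v-v_t)$. This is at most $\Psi(w_t)+\zeta$. Hence $\Psi(w)\le\Psi(w_t)+2\zeta-\frac12\cR(v-v_t)$.

Since $|z_{t,x}|\le S$, we also have $\langle z_t,v-v_t\rangle-\frac12\cR(v-v_t)\le\hat\Sigma/(2S^4)$. As $\Phi_t=\Psi+\langle z_t,v\rangle$, we get
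\[
\max\Phi_t\le\max\Phi_{t-1}+\psi(y_t)+\langle z_t,v_t\rangle+3\zeta .
\]
Now $\max\Phi_0\le0$, and $\max\Phi_{T_0}\ge T_0\max_w(\psi(y)+\langle\bar z,v\rangle)-S^6\hat\Sigma$, where $\bar z$ is the average of the $z_t$. Sum over $t$, divide by $T_0$, and add the sampled length term, which is linear in $j$.
\end{proof}

\begin{lemma}\label{lem:uniform}
With probability $1-e^{-\sqrt n}$, we have $|\hat\cL(j,y)-\cL(j,y)|\le\Sigma/S^4$ for all $j\in\{j_1,\dots,j_{T_0},\bar j\}$ and all integral potentials $y$.
\end{lemma}
\begin{proof}
Fix the random bits of all $T_0$ responses. They are independent of $X'$. The flows $j$ are then determined by the restrictions of $y_1,\dots,y_{T_0}$ to $Z$. Together with $y|_Z$, these integer vectors have $\exp(O(T_0|Z|\log n))=\exp(O(nS^{10}\log^2n/U^4))$ possible values.

Fix one value, one of the flows, and one class. The class has $h\ge n/U$ points of $\Xim$, all with the same $\rho_x=\rho$. By Bernstein's inequality, its contribution to $\hat\cL-\cL$ exceeds $h\rho/S^4$ in absolute value with probability at most
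\[
2\exp\bigl(-\Omega(h/(US^{10}))\bigr)\le2\exp\bigl(-\Omega(n/(U^2S^{10}))\bigr).
\]
Since $S^{20}\le U\le n^{1/400}$, a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:together}
In time $\tilde O(n^2/S_1)$ we can estimate $\opt$, with high probability, up to an error of
\[
O\Bigl(\eps\,\opt+\frac{\mst}{S_1^2}+\min\Bigl\{\Gamma\,n\,\diam\cdot\max_i\eta_i,\ \ \frac{\Gamma^2}{\vartheta}\,\opt\cdot\max_i(\eta_i\log S_i)\Bigr\}\Bigr).
\]
\end{lemma}
\begin{proof}
Call this bound $\mathcal E$. The maxima defining $\val(\bar j)$ and $\widehat\opt$ are attained at integral potentials, because the constraints are difference constraints with integer bounds. So on the event of Lemma~\ref{lem:uniform},
\[
|\widehat\opt-\val(\bar j)|\le\Sigma/S^4,\qquad\val(\bar j)\le\frac1{T_0}\sum_t\cL(j_t,y_t)+O(\Sigma/S^4+\zeta),
\]
where the second inequality uses Lemma~\ref{lem:regret}. Off that event all quantities are at most $\poly(n)$, so its complement is negligible in expectation.

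Take expectations, and apply \eqref{eq:resp} conditionally on each $y_t$. By \eqref{eq:bench}, \eqref{eq:sigma} and $\E[\hat\Sigma]=\Sigma$,
\[
\E[\val(\bar j)-\opt]\le20\eps\,\opt+\E[\mathrm{Err}]+O(\mst/S_1^2).
\]
We bound $\E[\mathrm{Err}]$ by $O(\mathcal E)$, using \eqref{eq:share}, \eqref{eq:sigma}, $\sigma\Gamma^2\le\eps$ and $\hat R\le\Gamma\cdot\diam$.

The variable $\val(\bar j)-\opt$ is nonnegative. By Markov's inequality it is $O(\mathcal E)$ with probability $0.9$. Stop any run that exceeds ten times the bound on its expected time. Each run then succeeds with probability at least $3/4$. Output the median of $O(\log n)$ independent runs.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:poly}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eta_i=1/\lfloor\log^2S_i\rfloor$. Then \eqref{eq:params} gives $\log S_{i+1}\le(\log S_i)^{2C_1+2}$. Let $\delta'=(2C_1+2)^{-K}$, and choose
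\[
\log S_1=\bigl\lfloor(\tfrac1{100}\log n)^{\delta'}\bigr\rfloor .
\]
Then $S_{K+1}\le n^{1/100}$, and $S_1$ exceeds every power of $\log n$. Since $\eta_i\log S_i=o(1)$, the error in Lemma~\ref{lem:together} is $O(\eps\,\opt+\mst/S_1^2)$. Take $\delta=\delta'/2$ to absorb constant and logarithmic factors. Finally, divide by $n$ and rescale $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Set every $\eta_i$ to the same reciprocal of an integer $\eta\le\sigma$, where $\eta=\Theta_\eps(\gamma)$ is a small enough multiple of $\gamma/\Gamma$. Then \eqref{eq:params} gives $\log S_{K+1}\le(84\,\eta^{-C_1})^K\log S_1$. So we can take $S_1=\lceil n^{2\gamma^C}\rceil$ for a suitable $C=C(\eps)$. As $\mst\le2n\cdot\diam$, the error in Lemma~\ref{lem:together} is at most $O(\eps)\,\opt+\gamma n\cdot\diam$. Divide by $n$ and rescale $\eps$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:samples}}

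\begin{proof}
Let $A=\{a_1,\dots,a_n\}$ and $B$ be the two samples. Attaching $B$ to $A$ by an optimal matching shows that $\mst\le\mst(A)+\opt$. Also
\[
\mst(A)\le\sum_{m=1}^{n-1}d\bigl(a_{m+1},\{a_1,\dots,a_m\}\bigr).
\]
The $m$-th term has expectation at most $\E[\emd(\mu,\mu_m)]$, where $\mu_m$ is the empirical distribution of $a_1,\dots,a_m$. Indeed, every coupling moves each point at least as far as its nearest sample.

By Kantorovich duality, $\emd$ is given by a norm $\|\cdot\|$ on differences of measures. Adding independent mean-zero terms cannot decrease an expected norm, so
\[
m\,\E[\emd(\mu,\mu_m)]=\E\Bigl\|\sum_{k\le m}(\delta_{a_k}-\mu)\Bigr\|\le\E\Bigl\|\sum_{k\le n}(\delta_{a_k}-\mu)\Bigr\|=n\,\xi_n .
\]
Hence $\E[\mst(A)]\le(1+\ln n)\,n\,\xi_n$. By Markov's inequality, $\mst(A)/(ns)\le\xi_n/\sqrt s$ with probability $1-O(\log n/\sqrt s)$. The first claim now follows from Theorem~\ref{thm:main} with accuracy $\eps/2$.

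For the second, Jensen's inequality gives $\E\|\mu_n-\nu_n\|\ge\E\|\mu_n-\nu\|\ge\|\mu-\nu\|$. Therefore $\xi_n\le\E\|\mu_n-\nu\|+\|\nu-\mu\|\le2\,\E\|\mu_n-\nu_n\|$.
\end{proof}

\end{document}
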